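\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}

\title{Relaxed Markov bases are arbitrarily complicated:\\ a proof by one table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almendra-Hern\'andez, De Loera and Petrovi\'c showed that Markov bases for $I\times J\times 3$ tables remain arbitrarily complicated when certain cells may take the value $-1$. Their argument rests on the De Loera--Onn universality theorem for transportation polytopes. We give a short proof that uses no outside result: we write down one move and check that its relaxed fiber has two points. The proof works for any depth of relaxation, and it yields the prescribed vector $\theta$ itself where the original yields $\theta$ or $2\theta$.
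\end{abstract}

\section{Introduction}

An exact conditional test for a log-linear model requires a sample from the \emph{fiber} of the data, the set of nonnegative integer tables with the observed sufficient statistics. \citet{DS98} obtain such samples from a random walk whose steps come from a \emph{Markov basis}. These steps can be very large. \citet{DO06a} proved that every integer vector occurs inside an unavoidable move of the no-three-way interaction model on $I\times J\times3$ tables, for suitable $I$ and $J$.

A possible remedy, used for instance by \citet{BB00}, is to let the walk visit tables with slightly negative entries. \citet[Theorem 4.4]{ADP} showed that complicated moves persist when a suitable set $S$ of cells is relaxed in this way; see also \citet[Section 2.2]{AH25}. They encode a vector $\theta$ in a polytope and pass a translate of it through two reductions from the universality theorem of \citet{DO06b}. The first produces a plane-sum transportation polytope with forbidden entries, and the second a line-sum transportation polytope. The set $S$ is found by following the copies of each coordinate through these reductions.

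We replace the polytope and both reductions by a single block matrix, displayed in \eqref{eq:m}. Our results are as follows.
\begin{enumerate}
\item The theorem of \citet{ADP} has a direct proof from the definitions, which also strengthens it; see Theorem~\ref{thm:main}. The result of \citet{DO06a} is a special case and is not used.
\item In large enough tables, every set $S$ of a given size forces complicated moves; see Corollary~\ref{cor:anyS}.
\item The companion theorem of \citet{ADP}, on lattice bases that need arbitrarily deep relaxations, holds for one fixed model with four cells; see Theorem~\ref{thm:depth}.
\end{enumerate}

Several ingredients have earlier sources. Forcing a move by means of a two-point fiber is standard \citep{AT03}, and it is the strategy of \citet{DO06a}. Copying a variable around a cycle of cells, and excluding cells through zero line sums, are devices used by \citet{DO06b}. Assembling a three-way move from a relation among two-way moves goes back to \citet{SS03}. The closest explicit constructions we know are those of \citet{BO09} and \citet{KOT15}, who use such relations to bound Graver and Markov complexity from below. Our contribution is the table \eqref{eq:m}, which contains an arbitrary $\theta$ and whose relaxed fiber can be determined by inspection.

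Section~\ref{sec:defs} fixes notation, Section~\ref{sec:results} gives the construction and the statements, and Section~\ref{sec:disc} comments on their scope. The proofs are collected in Appendix~\ref{app}.

\section{Fibers, moves, and relaxed Markov bases}\label{sec:defs}

Write $[n]=\{1,\dots,n\}$. Let $A$ be an integer matrix whose columns are indexed by a finite set of \emph{cells}. A \emph{table} is an integer vector indexed by the cells, and a \emph{move} is a table in $\ker_\Z A$. For a move $m$, let $\supp(m)$ be the set of cells where it is nonzero, and put $m^+=\max(m,0)$ and $m^-=\max(-m,0)$, cell by cell. Then $m=m^+-m^-$ and $Am^+=Am^-$.

\begin{defn}[{\citealp[Definition 4.1]{ADP}}]
For an integer $q\ge0$ and a set $S$ of cells, the \emph{relaxed fiber} $\F_{-q,S}(b)$ consists of the tables $x$ with $Ax=b$ that are at least $-q$ on $S$ and nonnegative outside $S$. A set $\M$ of moves is a \emph{$(-q,S)$-Markov basis} if, for all $b$, any two nonnegative tables in $\F_{-q,S}(b)$ are joined by a path in $\F_{-q,S}(b)$ with steps in $\pm\M$. When $S$ consists of all cells, $\M$ is called a \emph{$(-q)$-Markov basis}.
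\end{defn}

We allow $q=0$, which gives ordinary fibers and ordinary Markov bases.

\begin{example}\label{ex:model}
In the \emph{no-three-way interaction model} on $I\times J\times3$ tables, the cells are the triples $(i,j,k)\in[I]\times[J]\times[3]$. A \emph{line} is a set of cells obtained by fixing two of the indices, and $Ax$ lists the sums of $x$ over all lines.

We view such a table as an $I\times J$ matrix whose \emph{entries} are the vectors $(x_{ij1},x_{ij2},x_{ij3})\in\Z^3$, and we call the cells with third index $k$ the $k$-th \emph{layer}. A table is then a move exactly when the coordinates of each entry sum to zero and each row and column sums to the zero vector.
\end{example}

\section{Limits of the non-negativity relaxation}\label{sec:results}

\subsection{Can relaxing some cells remove the complicated moves?}

Throughout this subsection the model is that of Example~\ref{ex:model}. The result to be reproved is the following.

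\begin{prop}[{\citealp[Theorem 4.4]{ADP}}]\label{prop:ADP}
Let $\theta\in\Z_{\ge0}^\eta$. For some $I$, $J$ and some set $S\subset[I]\times[J]\times[3]$ of exactly $1+\sum_\ell\theta_\ell$ cells, every minimal $(-1,S)$-Markov basis has an element that restricts to $\theta$ or to $2\theta$ on some $\eta$ cells.
\end{prop}

Fix $\theta\in\Z_{\ge0}^\eta$ and an integer $q\ge0$. Let $w=(q+1,\theta_1,\dots,\theta_\eta)^T$, and let $n$ be the sum of its coordinates. We need three $0/1$ matrices:
\begin{itemize}
\item the $n\times n$ identity matrix $E$;
\item the $n\times n$ cyclic shift $P$, with ones in positions $(1,2),\dots,(n-1,n),(n,1)$;
\item any $(\eta+1)\times n$ matrix $B$ with a single $1$ in each column and with row sums $w$.
\end{itemize}
With $\alpha=(1,-1,0)$, $\beta=(0,1,-1)$ and $\gamma=(-1,0,1)$, define
\begin{equation}\label{eq:m}
m=\begin{pmatrix}
E\alpha & -E\alpha & 0\\
P\beta & -E\beta & 0\\
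B\gamma & 0 & -w\gamma\\
0 & -B\gamma & w\gamma
\end{pmatrix}.
\end{equation}
Here $B\gamma$ denotes the matrix with entries $B_{ij}\gamma\in\Z^3$, and likewise for the other blocks. Thus $m$ is an $I\times J\times3$ table with
\[
I=2n+2\eta+2,\qquad J=2n+1.
\]
It is a move. Indeed, each of $\alpha,\beta,\gamma$ has coordinate sum zero, the rows and the last column cancel by construction, and every other column sums to $\pm(\alpha+\beta+\gamma)=0$.

\begin{example}
For $q=0$ and $\theta=(2)$ we have $w=(1,2)^T$ and $n=3$. With dots for zero vectors,
\[
m=\left(\begin{array}{ccc|ccc|c}
\alpha&\cdot&\cdot&-\alpha&\cdot&\cdot&\cdot\\
\cdot&\alpha&\cdot&\cdot&-\alpha&\cdot&\cdot\\
\cdot&\cdot&\alpha&\cdot&\cdot&-\alpha&\cdot\\ \hline
\cdot&\beta&\cdot&-\beta&\cdot&\cdot&\cdot\\
\cdot&\cdot&\beta&\cdot&-\beta&\cdot&\cdot\\
\beta&\cdot&\cdot&\cdot&\cdot&-\beta&\cdot\\ \hline
\gamma&\cdot&\cdot&\cdot&\cdot&\cdot&-\gamma\\
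\cdot&\gamma&\gamma&\cdot&\cdot&\cdot&-2\gamma\\ \hline
\cdot&\cdot&\cdot&-\gamma&\cdot&\cdot&\gamma\\
\cdot&\cdot&\cdot&\cdot&-\gamma&-\gamma&2\gamma
\end{array}\right).
\]
The entries $\pm\alpha$ and $\pm\beta$ form a single cycle, so none of them can be rescaled without rescaling all of them. The lower rows add up the resulting equal copies of $\gamma$ in groups whose sizes are given by $w$.
\end{example}

\begin{thm}\label{thm:main}
Let $m$ be the move \eqref{eq:m}. For every $S\subseteq\supp(m)$,
\[
\F_{-q,S}(Am^-)=\{m^-,m^+\}.
\]
Consequently, every $(-q,S)$-Markov basis contains $m$ or $-m$. Each of these two moves restricts to $\theta$ on some $\eta$ cells.
\end{thm}

Since $|\supp(m)|\ge n\ge1+\sum_\ell\theta_\ell$, we may choose $S$ with exactly $1+\sum_\ell\theta_\ell$ cells. Taking $q=1$ then gives Proposition~\ref{prop:ADP}, with no need for minimality or for the alternative $2\theta$. The set $S$ is free to include the cells that carry the nonzero coordinates of $\theta$.

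\begin{rmk}
The last column of $m$ contains the entry $(\theta_\ell,0,-\theta_\ell)$ for each $\ell$. By choosing layer $1$ or layer $3$ separately for each $\ell$, we see that $m$ and $-m$ also restrict to every vector $(\pm\theta_1,\dots,\pm\theta_\eta)$. The case $q=0$ therefore recovers the Markov basis theorem of \citet{DO06a} for all integer vectors.
\end{rmk}

If the table has room to spare, the position of the relaxed cells is irrelevant.

\begin{cor}\label{cor:anyS}
Let $\theta\in\Z_{\ge0}^\eta$, $n=1+\sum_\ell\theta_\ell$ and $s\ge0$. Suppose that $I\ge 2n+2\eta+2+s$ and $J\ge2n+1+s$. Then, for every $q\ge0$ and every set $S$ of at most $s$ cells, each $(-q,S)$-Markov basis for $I\times J\times3$ tables has an element that restricts to $\theta$ on some $\eta$ cells.
\end{cor}

\subsection{How deep a relaxation can a lattice basis need?}

\citet[Theorem 4.3]{ADP} also construct, for each $N$, a matrix of $1$-norm $4$ and a set of moves that spans its integer kernel but is not a $(-q)$-Markov basis for any $q<N$. Their idea is to make every possible first step leave the relaxed fiber, and they realize it with Lawrence liftings whose size grows with $N$. The same idea works for a fixed matrix in which every row and every column has $1$-norm $4$.

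\begin{thm}\label{thm:depth}
Let $\Lambda$ be the $4\times4$ all-ones matrix and let $N$ be a positive integer. The vectors
\[
z_1=(N,1,0,-N-1),\quad z_2=(N,0,1,-N-1),\quad z_3=(N+1,1,0,-N-2)
\]
span $\ker_\Z\Lambda$ over $\Z$, but they do not form a $(-q)$-Markov basis for any $q<N$.
\end{thm}

\section{Discussion}\label{sec:disc}

The universality theorem represents an arbitrary system of equations by line sums. Proposition~\ref{prop:ADP} needs only a system with one free parameter, and for this one cycle and one column of totals suffice. We do not reprove universality itself. Also, our $I$ and $J$ grow linearly with $\sum_\ell\theta_\ell$, whereas the full reduction of \citet{DO06b} is polynomial in the binary length of its input. Proposition~\ref{prop:ADP} makes no claim about the size of $I$ and $J$.

Non-negativity outside $\supp(m)$ is used once, in Step 1 of the proof of Theorem~\ref{thm:main}, to keep those cells at zero. That step is unavailable when all cells are relaxed. The argument therefore does not settle Problems 5.1 and 5.2 of \citet{ADP}, which concern that case.

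\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

The tables $m^-$ and $m^+$ are nonnegative and have the same line sums, so both lie in $\F_{-q,S}(Am^-)$. Let $x$ be any table in this set, and put $z=x-m^-$. Then $z$ is a move. Outside $\supp(m)$ we have $m^-=0$ and no cell is relaxed, so $z\ge0$ there.

\medskip\noindent
\textbf{Step 1) $z$ vanishes outside $\supp(m)$.}
Fix a row $i$. Its entries in $m$ are multiples of a single vector $v\in\{\alpha,\beta,\gamma\}$, say $m_{ijk}=c_jv_k$. If $m_{ijk}=0$, then $c_j=0$ or $v_k=0$, so $m$ vanishes on the whole line $(i,j,\cdot)$ or on the whole line $(i,\cdot,k)$. On that line $z$ is nonnegative and has sum zero. Hence $z_{ijk}=0$.

\medskip\noindent
\textbf{Step 2) $z=tm$ in layer $2$, for some integer $t$.}
Layer $2$ of $m$ is the matrix $\left(\begin{smallmatrix}-E&E\\ P&-E\end{smallmatrix}\right)$, padded with zeros. Its support is the single cycle
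\[
(1,1),\ (1,n+1),\ (n+1,n+1),\ (n+1,2),\ (2,2),\ (2,n+2),\ \dots,\ (2n,2n),\ (2n,1).
\]
Two consecutive positions of the cycle are the only positions of this support in their common row or column. By Step 1, $z$ takes opposite values on them. The values of $m$ alternate between $-1$ and $1$ along the cycle, so $z=tm$ throughout layer $2$ with $t=-z_{112}$.

\medskip\noindent
\textbf{Step 3) $z=tm$ everywhere.}
The move $y=z-tm$ vanishes outside $\supp(m)$ and in layer $2$. Each of $\alpha$ and $\beta$ has just one nonzero coordinate besides the second. So every entry of $y$ in the first $2n$ rows has at most one nonzero coordinate, and it is zero because its coordinates sum to zero. Below these rows, each of the first $2n$ columns of $m$ has just one nonzero entry, so the column sums force $y$ to vanish in these columns. The row sums then force $y$ to vanish in the last column.

\medskip\noindent
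\textbf{Step 4) $t\in\{0,1\}$.}
The entry of $m$ in row $2n+1$ and column $J$ is $(q+1)(1,0,-1)$. The corresponding entry of $x=m^-+tm$ is $(q+1)(t,0,1-t)$. Its coordinates are at least $-q$, so the integers $t$ and $1-t$ are nonnegative. Thus $x=m^-$ or $x=m^+$.

\medskip
A path from $m^-$ to $m^+$ inside $\{m^-,m^+\}$ must use the step $m$, so every $(-q,S)$-Markov basis contains $m$ or $-m$. Finally, for $\ell\in[\eta]$, the entry of $m$ in row $2n+1+\ell$ and column $J$ is $(\theta_\ell,0,-\theta_\ell)$. Hence $m$ restricts to $\theta$ on the cells $(2n+1+\ell,J,1)$, and $-m$ restricts to $\theta$ on the cells $(2n+1+\ell,J,3)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:anyS}}

The set $S$ meets at most $s$ rows and at most $s$ columns. Choose a set $R$ of $2n+2\eta+2$ rows and a set $C$ of $2n+1$ columns, none of which meets $S$. Let $m$ be the move \eqref{eq:m} built from $w=(1,\theta_1,\dots,\theta_\eta)^T$. Place $m^-$ and $m^+$ on the block $R\times C\times[3]$ and extend them by zeros to tables $u$ and $u'$, so that $Au=Au'$.

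Let $x\in\F_{-q,S}(Au)$. If exactly one of $i\in R$ and $j\in C$ holds, then the line $(i,j,\cdot)$ avoids $S$ and $x$ has sum zero on it, so $x$ vanishes on it. The restriction of $x$ to the block is therefore a nonnegative table with the line sums of $m^-$. By Theorem~\ref{thm:main} with $q=0$, it equals $m^-$ or $m^+$. Any path from $u$ to $u'$ in the relaxed fiber thus has a step that restricts to $m$ on the block. So some element of the basis restricts to $m$ or $-m$ there, and hence to $\theta$ on some $\eta$ cells. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:depth}}

Let $e_1,\dots,e_4$ be the unit vectors. The $z_i$ lie in $\ker_\Z\Lambda$, and their integer span contains
\[
z_3-z_1=e_1-e_4,\qquad z_1-N(e_1-e_4)=e_2-e_4,\qquad z_2-N(e_1-e_4)=e_3-e_4,
\]
which generate $\ker_\Z\Lambda$. The tables $e_2$ and $e_3$ lie in the same fiber. However, each of the tables $e_2\pm z_i$ has its first or last coordinate at most $-N$. If $q<N$, no step from $e_2$ stays in the relaxed fiber, so $e_2$ is not connected to $e_3$. \hfill$\square$

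\end{document}
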